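# Tight lower bounds on constraint sampling for smooth DR-submodular maximization under Slater's condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to maximize a smooth nonnegative DR-submodular function over a convex set $X\subseteq[0,1]^n$ subject to convex expectation constraints. Ju, Wang and Xu state error and violation bounds of order $I^{-1/3}$ after $I$ samples. Their ratio is $(1-h)/4$ when a feasible point attains $h=\min_{x\in X}\|x\|_\infty$, and $1-1/e$ when the objective is monotone and $\mathbf 0\in X$.

We keep their assumptions, add a second-moment bound on the sampled objective, and count the $N_0$ objective samples and the $N$ constraint samples separately. The dimension is unrestricted, while $h<1$, the number of constraints, a small Slater margin and the scale-invariant regularity constants are fixed. When the ratio is raised by $\Delta\ge0$, we prove that the minimax value of the larger of expected error and expected violation is

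$$\Theta\big(N_0^{-1/2}+(\ln N/N)^{3/4}+\Delta^{3/2}\big)\quad\text{and}\quad\Theta\big(N_0^{-1/2}+\ln N/N+\Delta^{2}\big)$$

in the non-monotone and monotone cases, respectively. Thus, at the classical ratios, the error due to constraint noise decays faster than $N^{-1/2}$, at a rate that depends on monotonicity. The lower bounds in $N$ and $\Delta$ hold with one constraint, a known objective, fully observed samples and unlimited computation. A first-order method attains the rates, and its output is exactly feasible with probability at least $1-N^{-2}$.

**Keywords:** DR-submodular maximization, Functional constraints, Lower bounds, Sample complexity, Approximation ratio

## 1 Introduction

Limits on risk, cost or service level are often known to a decision maker only through data. Such data can be much scarcer than information about the objective. For example, the reach of an advertising plan may be simulated at will, while its cost must be learned from past campaigns. It is therefore natural to ask how many observations of the constraints are needed. When the objective has diminishing returns, one aims at a fixed fraction of the optimum, and we will see that this changes the answer.

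We consider the problem studied by Ju, Wang and Xu [13],

$$\max_{x\in X}\ f_0(x)\qquad\text{s.t.}\quad f_i(x)\le0,\ \ i\in[m],\tag{1.1}$$

where $f_i(x)=\mathbb E_\xi[F_i(x,\xi)]$ for $i=0,\dots,m$. The set $X\subseteq[0,1]^n$ is closed, convex and known, the objective $f_0$ is nonnegative and DR-submodular, and $f_1,\dots,f_m$ are convex and possibly nonsmooth. Let $x^*$ be optimal and put $f=(f_1,\dots,f_m)^T$. An output $\bar x\in X$ is judged by its *error* $\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]$ at a ratio $\gamma$, and by its *violation* $\mathbb E\|[f(\bar x)]_+\|$.

The guarantees of [13] could be improved in three ways: fewer objective samples, fewer constraint samples, or a larger ratio. Our goal is to find the limit in all three directions at once.

### 1.1 Related Work

**DR-submodular maximization.** For monotone objectives, Bian et al. [5] obtain the ratio $1-1/e$ by a continuous greedy method. For non-monotone objectives on general convex sets, the ratio $(1-h)/4$ is due to Du et al. [8] and Du [7]. Mualem and Feldman [15] prove that exceeding it takes exponentially many objective queries, using the symmetry gap of Vondrák [20]. Pedramfar and Aggarwal [17] give recent query lower bounds for monotone objectives. These results identify the optimal ratio when the constraints are known, and they do not concern constraint samples. Better ratios are available under extra geometric hypotheses, such as a positive density of the polytope [9] or down-closedness [3, 4]. With a noisy objective and known constraints, $O(\varepsilon^{-2})$ samples give error $\varepsilon$ at both classical ratios [22]. Hassani et al. [11] prove a lower bound of this order in the monotone case.

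**Constrained stochastic optimization.** Convex programs with expectation constraints can be solved at the rate $N^{-1/2}$ [6, 14]. At ratio one this cannot be improved, since maximizing $x$ subject to $x\le\mathbb E[\xi]$ amounts to estimating a mean. See [2] for recent upper and lower bounds in the convex setting. For (1.1), [13] propose an augmented Lagrangian method and state the rate $I^{-1/3}$, where each of the $I$ samples serves both the objective and the constraints. They give no lower bound.

**Online constrained stochastic optimization.** Yu, Neely and Wei [21] obtain $O(\sqrt N)$ regret and cumulative violation over $N$ rounds with convex losses. Sadeghi, Raut and Fazel [19] treat monotone DR-submodular utilities under convex constraints. For a stochastic linear budget and exact objective gradients, Raut, Sadeghi and Fazel [18] obtain $\tilde O(\sqrt N)$ bounds with high probability. Per constraint sample, these guarantees are of order $N^{-1/2}$ at best.

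### 1.2 Our contributions

Under the assumptions of Section 1.3, we determine the minimax rate for (1.1) up to constant factors (Corollaries 4.4 and 5.4). At the classical ratios, error and violation at most $\varepsilon$ require the following numbers of samples, and these numbers suffice simultaneously.

| Case | Ratio | Objective samples | Constraint samples | Largest admissible increase of the ratio |
|---|---|---|---|---|
| Non-monotone | $(1-h)/4$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4/3}\ln\frac1\varepsilon)$ | $\Theta(\varepsilon^{2/3})$ |
| Monotone | $1-1/e$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-1}\ln\frac1\varepsilon)$ | $\Theta(\varepsilon^{1/2})$ |

The last two columns are our main contribution. To our knowledge, neither their lower nor their upper bounds were known. The lower bound in the third column is of a standard type. In the joint sampling model of [13] the optimal rate is $\Theta(I^{-1/2})$, and objective noise alone is responsible for it.

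The lower bounds (Theorems 4.1 and 5.1) use one convex constraint that hides both the location of a good solution and a small slope. The matching upper bounds rest on an exchange between multiplicative and additive error. We show that the classical ratio can be raised by a factor $1+\Omega(\theta)$ at an additive cost $O(\theta^{3/2})$, or $O(\theta^2)$ in the monotone case. Under Slater's condition, constraint noise costs only a factor $1-O(\sqrt{\ln N/N})$, which this surplus absorbs.

### 1.3 Notations, assumptions and organization

We write $x(i)$ for the $i$th coordinate of $x$. Inequalities between vectors and the operations $\vee$, $\wedge$ and $[\cdot]_+$ are coordinatewise. The vector $x|_S$ agrees with $x$ on $S$ and vanishes elsewhere. We denote by $\Pi$ the Euclidean projection and by $\mathrm d(X)>0$ the diameter of $X$. A differentiable $f_0$ is DR-submodular if $x\le y$ implies $\nabla f_0(x)\ge\nabla f_0(y)$. We set $F=(F_1,\dots,F_m)^T$ and

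$$\varphi(x):=\|[f(x)]_+\|,\qquad\delta_N:=\sqrt{\ln N/N}.$$

**Assumption 1.1.** *The function $f_0:[0,1]^n\to\mathbb R_+$ is DR-submodular and has an $L_0$-Lipschitz gradient. Each $F_i(\cdot,\xi)$, $i\in[m]$, is convex, and $F_0\ge0$.*

**Assumption 1.2.** *For $x\in X$, the oracle returns $F_0(x,\xi)$ with an unbiased gradient $\nu_0(x,\xi)$, and $F(x,\xi)$ with subgradients $\nu_i(x,\xi)\in\partial F_i(x,\xi)$. They satisfy $\mathbb E[F_0^2]\le M_0^2$, $\mathbb E\|F\|^2\le M_1^2$, $\mathbb E\|\nu_0\|^2\le M_2^2$ and $\|\nu_i\|\le M_3$, where*

$$\max\{M_0,\ M_1,\ M_2\mathrm d(X),\ M_3\mathrm d(X),\ L_0\mathrm d(X)^2\}\le1.\tag{1.2}$$

**Assumption 1.3.** *(Slater's condition) For a known $\rho>0$, some $\hat x\in X$ satisfies $f_i(\hat x)\le-\rho$ for all $i\in[m]$.*

**Assumption 1.4.** *(Non-monotone case) The value $h=\min_{x\in X}\|x\|_\infty<1$ is attained at a known feasible point $u$.*

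**Assumption 1.5.** *(Monotone case) The function $f_0$ is nondecreasing and $u:=\mathbf 0\in X$.*

Under Assumption 1.4 we put $\gamma_*=(1-h)/4$ and $q=3/2$. Under Assumption 1.5 we put $h=0$, $\gamma_*=1-1/e$ and $q=2$. The target ratio is always $\gamma=\gamma_*+\Delta\le1$ with $\Delta\ge0$. The constants $C$ and $N_*$, and those hidden in asymptotic notation, depend only on $m$, $h$ and $\rho$.

An algorithm draws at most $N_0$ independent samples for the objective and $N$ for the constraints. It evaluates each sample at one adaptively chosen point of $X$. For each of the two cases we define

$$\mathcal R_\gamma(N_0,N):=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max\big\{\gamma f_0(x^*)-\mathbb E[f_0(\bar x)],\ \mathbb E[\varphi(\bar x)]\big\}.$$

The supremum runs over all dimensions and all instances with at most $m$ constraints that satisfy Assumptions 1.1–1.3 and the assumption of that case.

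**Remark 1.1.** The bound $M_0$ is our only added regularity hypothesis. Condition (1.2) is a normalization, obtained by rescaling $F_0$ and $F$. After rescaling the proximal parameter, the bounds of [13] also involve $\mathrm d(X)$ only through the products in (1.2). In our hard instances these products stay bounded, although $n$ and $\mathrm d(X)$ grow with $N$.

Section 2 describes the hard instances and the algorithm, and Section 3 collects auxiliary lemmas. Sections 4 and 5 treat the non-monotone and monotone cases. Section 6 concludes.

## 2 Instance and algorithm frameworks

### 2.1 The hard instances

Both cases share one set $X$ and one constraint. Given $N$ and $\Delta$, let

$$\sigma:=\max\{\Delta,\delta_N/11\},\qquad k:=\Big\lceil\frac{32}{(1-h)\sigma}\Big\rceil,\qquad\ell:=\lceil6kN\ln8\rceil.\tag{2.1}$$

Put $\delta=\sigma$ if $\Delta<\sigma$, and $\delta=0$ otherwise. For $\ell\times k$ matrices write $(p,p')=\frac1\ell\sum_{j,i}p_{ji}p'_{ji}$ and $|p|^2=(p,p)$.

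A *word* is a $0/1$ matrix with exactly one $1$ in each row. By the Chernoff bound, two independent uniform words have inner product above $2/k$ with probability at most $e^{-\ell/(3k)}\le8^{-2N}$. A union bound therefore gives a set $\Omega$ of $8^N$ words with $(\omega,\omega')\le2/k$ for all distinct $\omega,\omega'\in\Omega$.

The polytope $X$ is parametrized by the triples $(p,s,r)$ with

$$p\ge0,\qquad\sum_{i=1}^kp_{ji}=s\ \ (j\in[\ell]),\qquad r\ge0,\qquad s+r\le1.$$

The corresponding point has $n=k\ell(k+3)=O(N^{5/2})$ coordinates:

- $k$ copies of each $p_{ji}$;
- $k\ell$ copies of $s$ and $k\ell$ copies of $r$;
- one coordinate $b_{ji}=1-(1-h)(1-s-r)-p_{ji}$ for each pair $(j,i)$.

All of them lie in $[0,1]$. The polytope is defined by $O(n)$ linear constraints, so projecting onto it is a convex quadratic program. For a general $x\in\mathbb R^n$, the symbols $p,s,r$ denote the averages of the respective copies, and $b$ denotes the last block. We write $u$, $\hat x$ and $x_\omega$ for the points of $X$ with parameters $(0,0,0)$, $(0,0,1)$ and $(\omega,1,0)$.

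A sample is a pair $\xi=(A,\zeta)$ with $A\subseteq\Omega$ and $\zeta\in\{-1,1\}$. Let $D(p)$ be the $|\cdot|$-distance from $p$ to $\operatorname{conv}(\Omega\cup\{0\})$. With the convention $\max\emptyset=0$, define

$$F_1(x,\xi):=\frac18\Big(D(p)+2\max_{\omega\in A}\big[(p,\omega)-2/k\big]_++\zeta s-\frac{\gamma_*}2r\Big).\tag{2.2}$$

We use the following laws, under each of which $A$ and $\zeta$ are independent.

- Under $\mathrm P_0$, each word belongs to $A$ independently with probability $1/2$, and $\mathbb E[\zeta]=\delta$.
- Under $\mathrm P_\omega$, for $\omega\in\Omega$, the word $\omega$ never belongs to $A$, the other words behave as before, and $\mathbb E[\zeta]=0$.

The mean constraints are denoted by $f_1^0$ and $f_1^\omega$. The device of a maximum over a random half of a code is due to V. Feldman [10], who used it against empirical risk minimization.

### 2.2 The matching algorithm

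Whenever we discuss the algorithm, we equip $\mathbb R^n$ with the inner product $\langle x,y\rangle=x^Ty/\mathrm d(X)^2$ and take norms and gradients with respect to it. Then $X$ has diameter one and $L_0,M_2,M_3\le1$. In particular $f_0$, $\|\nabla f_0\|$ and $\|f\|$ are at most one on $X$. The space $\mathbb R^m$ keeps its usual norm. With $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le1\}$ we have $\varphi(x)=\max_{\lambda\in\Lambda}\langle\lambda,f(x)\rangle$, so $\varphi$ is convex.

Algorithm 1 follows a single path of the type used in [5, 7, 13]. Its directions come from the stochastic saddle-point method of [16]; see [1] for the link between Frank–Wolfe methods and no-regret learning. The new ingredient is the correction $w_t$. The deterministic weights $a_t\in(0,2]$, the corrections $w_t$ and the maps $\mathcal M_t$ are specified in Sections 4 and 5.

> **Algorithm 1.**
>
> **Input:** integers $T\ge4$ and $B\ge1$, parameters $\theta\in[0,1/4]$ and $\beta\ge B^{-1/2}$.
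>
> Set $x_0=v_0=u$, $y_0=\mathbf 0$, $\lambda_0=\mathbf 0$ and $\eta=T^{-1/2}$. For $t=1,\dots,T$:
>
> 1. Let $\tilde G_t$ be the average of $B$ fresh stochastic gradients of $f_0$ at $x_{t-1}$. Put $\tilde g_t=a_t\tilde G_t+\theta w_t$.
> 2. Draw a fresh constraint sample $\xi_t$ and set
> $$v_t=\Pi_X\Big(v_{t-1}+\frac\eta\beta\tilde g_t-\eta\sum_i\lambda_{t-1}(i)\nu_i(v_{t-1},\xi_t)\Big),\qquad\lambda_t=\Pi_\Lambda\big(\lambda_{t-1}+\eta F(v_{t-1},\xi_t)\big).$$
> 3. Set $y_t=y_{t-1}+v_t/T$ and $x_t=\mathcal M_t(y_t)\in X$.
>
> **Output:** $x_T$.

For the analysis we write

$$G_t=\nabla f_0(x_{t-1}),\qquad g_t=a_tG_t+\theta w_t,\qquad\chi_t=\tilde G_t-G_t,\qquad\bar v_j=\frac1j\sum_{t=1}^jv_t.$$

We also put $\chi=\|\chi_1\|+\frac1T\sum_t\|\chi_t\|$, so that $\mathbb E[\chi]\le2B^{-1/2}$.

The complete method chooses the penalty $\beta$ on the scale of the optimal value and then repairs feasibility.

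> **Algorithm 2.**
>
> Set $T=\lfloor\min\{N/3,N_0^{1/q}\}\rfloor$ and $B=\lfloor N_0/(3T)\rfloor$. Let $C_1$ be a large constant.
>
> 1. Run Algorithm 1 with all constraints replaced by zero, $\theta=0$ and $\beta=B^{-1/2}$. Let $W$ be $1/\gamma_*$ times the average of $BT$ fresh values of $F_0$ at its output.
> 2. Run Algorithm 1 with $\theta=\min\{1/4,\ C_1(\Delta+\delta_N+T^{-1/2})\}$ and $\beta=B^{-1/2}+8W/\rho$. Call its output $x$.
> 3. Compute $\tilde x$ and $\hat\varphi$ as in Lemma 3.6, and put $\tau=\min\{1,2\hat\varphi/\rho\}$.
>
> **Output:** $\bar x=(1-\tau)x+\tau\tilde x$.

This uses at most $N_0$ objective samples, $N$ constraint samples and $O(N)$ projections.

## 3 Auxiliary lemmas

The proofs for this section are in Appendix A. The first lemma records standard facts; compare [9, 12].

**Lemma 3.1.** *Under Assumption 1.1, $f_0$ is submodular and concave along nonnegative directions. Moreover, for $x,y\in[0,1]^n$ and $\tau\in[0,1]$:*

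1. $\langle\nabla f_0(x),y-x\rangle\ge f_0(x\vee y)+f_0(x\wedge y)-2f_0(x)$;
2. $f_0(x\vee y)\ge(1-\|x\|_\infty)f_0(y)$;
3. $f_0(x)\ge\tau f_0(y)$ *whenever* $\tau y\le x\le y$;
4. $f_0((1-\tau)x+\tau y)\ge(1-\tau)^2f_0(x)$.

The next three lemmas serve the lower bounds. The products in (1.2) are unchanged when the norm is rescaled. For the instances of Section 2.1 we compute them in the norm $\|x\|_\circ=(x^Tx/(k\ell))^{1/2}$. By Jensen's inequality,

$$|p|^2+s^2+r^2+|b|^2/k\le\|x\|_\circ^2,\tag{3.1}$$

with equality when all copies agree.

**Lemma 3.2.** *The polytope $X$ has $\|\cdot\|_\circ$-diameter at most $\sqrt5$. Under each of the laws above, the constraint (2.2) meets the requirements of Assumptions 1.1–1.3 with $\rho=\gamma_*/16$, and $u$ is a feasible minimizer of $\|\cdot\|_\infty$ on $X$ with value $h$. Furthermore, $f_1^\omega(x_\omega)=0$ and*

$$8f_1^0(x)\ge|p|^2-\frac2k+\delta s-\frac{\gamma_*}2r\qquad(x\in X).\tag{3.2}$$

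**Lemma 3.3.** *Let $N\ge N_*$, and let a continuous function $\Phi:X\to\mathbb R$ satisfy*

$$\Phi(x)\le\gamma_*-\frac\delta8+|p|^2+\delta s-\frac{\gamma_*}2r\qquad(x\in X).\tag{3.3}$$

*Let $\bar x\in X$ be any randomized function of $N$ independent samples $\xi_1,\dots,\xi_N$. If $\mathbb E_0[f_1^0(\bar x)]_+\le\sigma^{4/3}/512$, then $\gamma-\mathbb E_\omega[\Phi(\bar x)]\ge\sigma/32$ for some $\omega\in\Omega$.*

Here and below, $\mathbb E[\cdot]_+$ is the expectation of the positive part.

**Lemma 3.4.** *In both cases, if $\rho\le1$, then $\mathcal R_\gamma(N_0,N)\ge\gamma_*^{3/2}/(6\sqrt{N_0})$.*

The remaining lemmas serve the upper bounds.

**Lemma 3.5.** *Under Assumptions 1.1 and 1.2, there is a random variable $\mathcal E\ge0$ with $\mathbb E[\mathcal E]\le CT^{-1/2}$ such that Algorithm 1 satisfies, simultaneously for all $o\in X$ and $j\in[T]$,*

$$\frac1T\sum_{t=1}^j\langle g_t,v_t-o\rangle\ge\frac{\beta j}T\big(\varphi(\bar v_j)-\varphi(o)\big)-\beta\mathcal E.$$

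**Lemma 3.6.** *Let Assumptions 1.1–1.3 hold, $N\ge N_*$ and $x\in X$. From at most $2N/3$ constraint samples one can compute $\tilde x\in X$ and $\hat\varphi\ge0$ such that, with probability at least $1-N^{-2}$,*

$$\max_if_i(\tilde x)\le-\rho/2\qquad\text{and}\qquad\varphi(x)\le\hat\varphi\le\varphi(x)+C\delta_N.$$

We say that a choice of $(a_t,w_t,\mathcal M_t)$ has the *surplus property* if, for all inputs of Algorithm 1 and every feasible $o$, with or without Slater's condition,

$$f_0(x_T)\ge\Big(1+\frac\theta{250}\Big)\gamma_*f_0(o)+\frac\beta2\varphi(x_T)-C\Big(\theta^q+\theta\chi+\beta\mathcal E+\frac1T\Big).\tag{3.4}$$

**Lemma 3.7.** *Let Assumptions 1.1–1.3 and the surplus property hold, and let $N_0,N\ge N_*$. Then the output of Algorithm 2 is feasible with probability at least $1-N^{-2}$, and*

$$\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]\le C\big(N_0^{-1/2}+\delta_N^q+\Delta^q\big).$$

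## 4 Non-monotone case

In this section $\gamma_*=(1-h)/4$. We begin with the lower bound. Its objective is the directed cut function of a matching, which also underlies [15, 20]. Copying each tail $k$ times keeps its normalized Lipschitz and smoothness constants of order $\sqrt k$, and this determines the exponent.

**Theorem 4.1.** *Let $h\in[0,1)$, $N\ge N_*$ and $\sigma=\max\{\Delta,\delta_N/11\}$. There are a polytope $X$ in dimension $O(N^{5/2})$ and a deterministic quadratic $f_0$ with the following property. Consider any algorithm that knows $X$ and $f_0$ and observes $N$ sampled constraint functions in full. Then there is an instance with one constraint, satisfying Assumptions 1.1–1.4 with $\rho=\gamma_*/16$, on which*

$$\mathbb E[\varphi(\bar x)]\ge\frac{\sigma^{4/3}}{512}\qquad\text{or}\qquad\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]\ge\frac{\sqrt{1-h}}{1000}\,\sigma^{3/2}.$$

*Proof.* Take the instances of Section 2.1 with

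$$\Phi(x)=\frac1\ell\sum_{j,i}p_{ji}(1-b_{ji}),\qquad F_0=f_0=\frac\Phi{5\sqrt k}.$$

The function $\Phi$ is nonnegative on the cube, and all its second derivatives are nonpositive. On $X$ we have $\Phi\le1$, $|p|\le1$ and $|\mathbf 1-b|\le\sqrt k$. Consider a direction $x'$ with blocks $p',b'$. By (3.1), the first derivative of $\Phi$ along $x'$ at a point of $X$ is at most

$$\sqrt k\,|p'|+|b'|\le\sqrt{2k}\,\|x'\|_\circ$$

in absolute value. The second derivative is everywhere at most $2|p'||b'|\le\sqrt k\,\|x'\|_\circ^2$ in absolute value. Since the diameter is at most $\sqrt5$, the objective satisfies (1.2). Lemma 3.2 gives the other assumptions.

We next verify (3.3). On $X$,

$$\Phi(x)=4\gamma_*s(1-s-r)+|p|^2.$$

In particular $\Phi(x_\omega)=1$, and (3.3) reads

$$4\gamma_*\big[s(1-s-r)+r/8\big]-\delta s\le\gamma_*-\delta/8.$$

If $s\ge1/8$, this holds because $s(1-s-r)\le(1-r)/4$, so the bracket is at most $1/4$. If $s<1/8$, the bracket is at most $1/8$, and the inequality holds because $\delta\le\gamma_*/2$ for $N\ge N_*$.

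Suppose that the first alternative fails under $\mathrm P_0$, and take the word $\omega$ from Lemma 3.3. The point $x_\omega$ is feasible under $\mathrm P_\omega$, so the error on that instance is at least $\sigma/(160\sqrt k)$. Finally, $k\le33/((1-h)\sigma)$. □

To attain this bound, we reward coordinates that are still small compared with their initial marginal value. Let $z$ be the projection of $[\tilde G_1]_+$ onto the unit ball, and set

$$a_t=1+\frac tT,\qquad\mathcal M_t(y)=\frac{u+y}{a_t},\qquad w_t=z|_{S_t},\qquad S_t=\big\{i:u(i)+y_{t-1}(i)<\sqrt\theta\,z(i)\big\}.\tag{4.1}$$

The usual analysis discards the term $f_0(x\wedge x^*)$ in Lemma 3.1(1). The correction $w_t$ recovers a part of it that is proportional to $\theta$. The proof of the next lemma is in Appendix B.

**Lemma 4.2.** *Under Assumptions 1.1, 1.2 and 1.4, the choice (4.1) has the surplus property with $q=3/2$.*

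**Theorem 4.3.** *Let Assumptions 1.1–1.4 hold and $N_0,N\ge N_*$. Algorithm 2 with (4.1) returns a feasible point with probability at least $1-N^{-2}$, and*

$$\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]\le C\big(N_0^{-1/2}+(\ln N/N)^{3/4}+\Delta^{3/2}\big).$$

*Proof.* Combine Lemmas 3.7 and 4.2. □

**Corollary 4.4.** *In the non-monotone case, for $0<\rho\le(1-h)/64$ and $N_0,N\ge N_*$,*

$$\mathcal R_\gamma(N_0,N)=\Theta\big(N_0^{-1/2}+(\ln N/N)^{3/4}+\Delta^{3/2}\big).$$

*Proof.* The lower bound follows from Theorem 4.1 and Lemma 3.4, since $\sigma^{4/3}\ge\sigma^{3/2}$. The upper bound follows from Theorem 4.3, since $\varphi\le1$ on $X$. □

## 5 Monotone case

Now $h=0$ and $\gamma_*=1-1/e$. The hard objective is the classical coverage example [20], whose normalized smoothness constant is of order $k$.

**Theorem 5.1.** *Let $N\ge N_*$ and $\sigma=\max\{\Delta,\delta_N/11\}$. There are a polytope $X$ in dimension $O(N^{5/2})$ and a deterministic polynomial $f_0$ with the following property. Consider any algorithm that knows $X$ and $f_0$ and observes $N$ sampled constraint functions in full. Then there is an instance with one constraint, satisfying Assumptions 1.1–1.3 and 1.5 with $\rho=\gamma_*/16$, on which*

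$$\mathbb E[\varphi(\bar x)]\ge\frac{\sigma^{4/3}}{512}\qquad\text{or}\qquad\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]\ge\frac{\sigma^2}{5280}.$$

*Proof.* Take the instances of Section 2.1 with $h=0$, so that $u=\mathbf 0$, and with

$$\Phi(x)=\frac1\ell\sum_{j=1}^\ell\Big(1-\prod_{i=1}^k(1-p_{ji})\Big),\qquad F_0=f_0=\frac\Phi{5k}.$$

The function $\Phi$ is monotone and DR-submodular, takes values in $[0,1]$, and has $\Phi(x_\omega)=1$. Along a direction $x'$, its first and second derivatives are bounded in absolute value by $\sqrt k|p'|$ and $k|p'|^2$. Hence (1.2) holds.

We have $0\le e^{-a}-(1-a)\le a^2/2$ for $a\in[0,1]$. Replacing the factors of each product one at a time therefore gives, on $X$,

$$\Phi(x)\le1-e^{-s}+\frac{|p|^2}2\le\gamma_*-\frac{1-s}e+|p|^2.$$

Now $r\le1-s$ and $1/e-\gamma_*/2>1/20$. Consequently

$$\Phi(x)-|p|^2-\delta s+\frac{\gamma_*}2r\le\gamma_*-\frac{1-s}{20}-\delta s\le\gamma_*-\frac\delta8,$$

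because $\delta\le2/5$. This is (3.3). As in Theorem 4.1, either the first alternative holds under $\mathrm P_0$, or the error under some $\mathrm P_\omega$ is at least $\sigma/(160k)\ge\sigma^2/5280$. □

For the upper bound we discount coordinates that are already large compared with their current marginal value. With $z_t=[\tilde G_t]_+$, set

$$\begin{gathered}a_t=(1-1/T)^{T-t},\qquad\mathcal M_t(y)=y,\qquad w_t=-a_t\,z_t|_{S_t},\\S_t=\big\{i:z_t(i)\le100\,x_{t-1}(i)\ \text{ or }\ x_{t-1}(i)\ge1/4\big\}.\end{gathered}\tag{5.1}$$

**Lemma 5.2.** *Under Assumptions 1.1, 1.2 and 1.5, the choice (5.1) has the surplus property with $q=2$.*

The proof is in Appendix C. Lemma 3.7 now gives the following theorem.

**Theorem 5.3.** *Let Assumptions 1.1–1.3 and 1.5 hold and $N_0,N\ge N_*$. Algorithm 2 with (5.1) returns a feasible point with probability at least $1-N^{-2}$, and*

$$\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]\le C\big(N_0^{-1/2}+\ln N/N+\Delta^2\big).$$

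Together with Theorem 5.1 and Lemma 3.4, this determines the rate.

**Corollary 5.4.** *In the monotone case, for $0<\rho\le(1-1/e)/16$ and $N_0,N\ge N_*$,*

$$\mathcal R_\gamma(N_0,N)=\Theta\big(N_0^{-1/2}+\ln N/N+\Delta^2\big).$$

**Remark 5.1.** In each hard instance either the objective or the constraint is deterministic. Our lower bounds therefore also apply to the joint samples of [13], and our upper bounds apply with $N_0=N=\lfloor I/2\rfloor$. The optimal rate in that model is $\Theta(I^{-1/2}+\Delta^q)$. We also note that the estimates in the proofs of [13, Theorems 4.4 and 5.2] control the signed means $\mathbb E[f_i(\bar x)]$, which do not by themselves bound $\mathbb E[\varphi(\bar x)]$. We do not use those theorems.

## 6 Conclusion

For smooth objectives, a fixed small Slater margin and unrestricted dimension, we have found the limits of stochastic approximation for (1.1). The overall rate $I^{-1/3}$ can be improved to $I^{-1/2}$ and no further. The constraints contribute only $(\ln N/N)^{3/4}$ in the non-monotone case and $\ln N/N$ in the monotone case, and both rates are tight including the logarithm. Raising the ratio by $\Delta$ costs $\Theta(\Delta^{3/2})$ and $\Theta(\Delta^2)$, even when the objective is known and computation is free. We have not determined the optimal dependence on $\rho$, $m$ and $1-h$.

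## A Proofs of auxiliary lemmas in Section 3

### A.1 Proof of Lemma 3.1

Submodularity and directional concavity follow by integrating the antitone gradient. Item 1 is the sum of the tangent inequalities from $x$ to $x\vee y$ and from $x$ to $x\wedge y$.

Suppose that $(1-\tau)y\le y'\le y$ or $y\le y'\le y+\tau(\mathbf 1-y)$. Then $y'=(1-\tau)y+\tau y''$ for a point $y''$ of the cube that is comparable with $y$. Concavity and nonnegativity give $f_0(y')\ge(1-\tau)f_0(y)$. This proves items 2 and 3.

For item 4, put $x'=(1-\tau)x+\tau y$. Apply the same bound first from $x$ to $x\wedge x'$ and then from $x\wedge x'$ to $x'$. □

### A.2 Proof of Lemma 3.2

For two points of $X$ we have $|p-p'|^2\le2$, $(s-s')^2+(r-r')^2\le2$ and $|b-b'|^2/k\le1$. This bounds the diameter.

The function $F_1$ is convex and $|F_1|\le1$ on $X$. By (3.1), its Lipschitz constant is at most $\frac18\sqrt{9+1+1/4}<1/\sqrt5$. We have $F_1(\hat x,\xi)=-\gamma_*/16$, $F_1(u,\xi)=0$ and $\|u\|_\infty=h$. At every point of $X$, each row of $b$ has average $h+(1-h)(s+r)-s/k\ge h$. Hence $u$ minimizes $\|\cdot\|_\infty$.

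At $x_\omega$ the distance term vanishes. Under $\mathrm P_\omega$ the maximum also vanishes and $\mathbb E[\zeta]=0$. Thus $f_1^\omega(x_\omega)=0$.

Finally, let $x\in X$ and let $p'$ be the point of $\operatorname{conv}(\Omega\cup\{0\})$ nearest to $p$. Since $p\ge0$ and $|p|\le1$,

$$|p|^2\le(p,p')+D(p)\le\max_{\omega\in\Omega}(p,\omega)+D(p).$$

Under $\mathrm P_0$, a fixed maximizing word lies in $A$ with probability $1/2$. This gives (3.2). □

### A.3 Proof of Lemma 3.3

Put $Z=[f_1^0(\bar x)]_+\in[0,1]$. Let $\bar{\mathrm P}$ be the average over $\omega\in\Omega$ of the laws of the $N$ samples under $\mathrm P_\omega$. By (3.2), (3.3) and (2.1),

$$\gamma-\bar{\mathbb E}[\Phi(\bar x)]\ge\Delta+\frac\delta8-\frac2k-8\bar{\mathbb E}[Z]\ge\frac\sigma{16}-8\bar{\mathbb E}[Z].$$

It suffices to show that $\bar{\mathbb E}[Z]\le\sigma/256$.

Let $\mathrm P'$ be the law under which the sets $A_t$ are drawn as under $\mathrm P_0$ and the signs $\zeta_t$ are fair. Then

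$$\frac{d\bar{\mathrm P}}{d\mathrm P'}=\frac1{|\Omega|}\sum_{\omega\in\Omega}2^N\,\mathbf 1\{\omega\notin A_1\cup\dots\cup A_N\}.$$

Under $\mathrm P'$ the summands are independent, with mean one and variance below $2^N$. The density therefore has variance at most $4^{-N}$, and $\bar{\mathbb E}[Z]\le\mathbb E'[Z]+2^{-N}$.

If $\delta=0$, then $\mathbb E'[Z]=\mathbb E_0[Z]\le\sigma/512$, which is enough for $N\ge N_*$.

Otherwise $\delta=\sigma=\delta_N/11$. The density of $\mathrm P'$ with respect to the law of the samples under $\mathrm P_0$ is $\prod_t(1+\delta\zeta_t)^{-1}$, and

$$\mathbb E_0(1+\delta\zeta)^{-8}=\frac{(1+\delta)^7+(1-\delta)^7}{2(1-\delta^2)^7}\le\cosh(7\delta)\,e^{14\delta^2}\le e^{40\delta^2}.$$

Hölder's inequality and $Z^{8/7}\le Z$ give

$$\mathbb E'[Z]\le e^{5N\delta^2}(\mathbb E_0[Z])^{7/8}\le N^{1/24}\sigma^{7/6}.$$

Since $N^{1/24}\sigma^{1/6}\le N^{-1/24}(\ln N)^{1/12}\to0$, the claim follows for $N\ge N_*$. □

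### A.4 Proof of Lemma 3.4

Let $J=\lceil4/\gamma_*\rceil$ and $X=\{x\in\mathbb R_+^J:\sum_ix(i)\le1\}\times\{h\}$, and let $F_1\equiv-1$. For a hidden uniform $j\in[J]$, put $F_0(x,\xi)=\xi\,x(j)$. Here $\xi=(2\alpha)^{-1/2}$ with probability $\alpha=\gamma_*/(4N_0)$, and $\xi=0$ otherwise. All assumptions hold, and the optimal value is $\sqrt{\alpha/2}$.

With probability at least $1-\gamma_*/4$, all samples vanish and reveal nothing about $j$. Hence $\mathbb E[\bar x(j)]\le\gamma_*/4+1/J\le\gamma_*/2$. The error for some $j$ is therefore at least $\frac{\gamma_*}2\sqrt{\alpha/2}\ge\gamma_*^{3/2}/(6\sqrt{N_0})$. □

### A.5 Proof of Lemma 3.5

Put $\hat F_t=F(v_{t-1},\xi_t)$ and

$$\psi_t=\sum_i\lambda_{t-1}(i)\nu_i(v_{t-1},\xi_t)-a_t\chi_t/\beta.$$

Then $v_t=\Pi_X(v_{t-1}+\eta(g_t/\beta-\psi_t))$, and $\mathbb E\|\psi_t\|^2\le2m+8$ because $\beta\ge B^{-1/2}$. The optimality condition of the projection gives

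$$2\eta\langle g_t/\beta-\psi_t,o-v_t\rangle\le\|o-v_{t-1}\|^2-\|o-v_t\|^2-\|v_t-v_{t-1}\|^2.$$

We apply Young's inequality to $\langle\psi_t,v_t-v_{t-1}\rangle$ and sum over $t\le j$:

$$\frac1\beta\sum_{t\le j}\langle g_t,v_t-o\rangle\ge\sum_{t\le j}\langle\psi_t,v_{t-1}-o\rangle-\frac1{2\eta}-\frac\eta2\sum_{t\le T}\|\psi_t\|^2.\tag{A.1}$$

In the same way, for every $\lambda\in\Lambda$,

$$\sum_{t\le j}\langle\lambda_{t-1}-\lambda,\hat F_t\rangle\ge-\frac1{2\eta}-\frac\eta2\sum_{t\le T}\|\hat F_t\|^2.\tag{A.2}$$

Given the history before iteration $t$, the mean of $\hat F_t$ is $f(v_{t-1})$. The conditional mean $\bar\psi_t$ of $\psi_t$ is a subgradient of $\langle\lambda_{t-1},f(\cdot)\rangle$ at $v_{t-1}$.

Replace $\psi_t$ and $\hat F_t$ by these means in the inner products of (A.1) and (A.2). Uniformly in $o$, $\lambda$ and $j$, the total change is at most the sum of the maximal norms of the four martingales with increments

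$$\langle\psi_t-\bar\psi_t,v_{t-1}-u\rangle,\qquad\psi_t-\bar\psi_t,\qquad\langle\lambda_{t-1},\hat F_t-f(v_{t-1})\rangle,\qquad\hat F_t-f(v_{t-1}).$$

By Doob's $L^2$ inequality, this sum has expectation at most $C\sqrt T$. Convexity and $\|f\|\le1$ give

$$\langle\bar\psi_t,v_{t-1}-o\rangle\ge\langle\lambda_{t-1},f(v_{t-1})\rangle-\varphi(o),\qquad\sum_{t\le j}\langle\lambda,f(v_{t-1})\rangle\ge j\langle\lambda,f(\bar v_j)\rangle-2.$$

Combine these inequalities, maximize over $\lambda\in\Lambda$, and divide by $T$. The collected error terms define $\mathcal E$. □

### A.6 Proof of Lemma 3.6

For $a\in(0,1]$, the coordinatewise median of means estimates $f$ at a given point to within $a$ in norm from $O(a^{-2}\ln N)$ samples, with failure probability at most $N^{-3}$. With $N/3$ samples we may take $a=O(\delta_N)$. If $\hat f$ is the resulting estimate of $f(x)$, put $\hat\varphi=\|[\hat f]_+\|+a$.

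To find $\tilde x$, run Algorithm 1 for $T_1$ steps with $\tilde g_t=0$ and the shifted constraints $F+\rho\mathbf 1$. This needs no objective samples. The proof of Lemma 3.5, with $o=\hat x$, gives

$$\mathbb E\|[f(\bar v_{T_1})+\rho\mathbf 1]_+\|\le CT_1^{-1/2}\le\rho/8$$

for a suitable constant $T_1$. By Markov's inequality, $\max_if_i(\bar v_{T_1})\le-3\rho/4$ with probability at least $1/2$.

Make $J=\lceil3\log_2N\rceil$ independent runs and estimate $f$ at each resulting point to within $\rho/8$. Let $\tilde x$ be the point with the smallest estimated $\max_if_i$. If some run succeeds and all estimates are accurate, then $\max_if_i(\tilde x)\le-\rho/2$. This takes $O(\ln^2N)\le N/3$ samples. The total failure probability is at most $(J+2)N^{-3}\le N^{-2}$. □

### A.7 Proof of Lemma 3.7

On the event of Lemma 3.6, convexity gives $f_i(\bar x)\le(1-\tau)\hat\varphi-\tau\rho/2\le0$. This proves the feasibility claim.

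Let $V=f_0(x^*)$ and $U=\max_Xf_0\le1$. For any $y\in X$, the point $\rho y+(1-\rho)\hat x$ lies within distance $\rho$ of $\hat x$ and is therefore feasible. Lemma 3.1(4) yields $U\le V/\rho^2$.

Put $\kappa=N_0^{-1/2}+1/T$, and note that $BT\ge N_0/6$. In the first run every point of $X$ is feasible. Applying (3.4) to that run and using $M_0\le1$, we obtain

$$\mathbb E[U-W]_+\le C\kappa,\qquad W\ge0,\qquad\mathbb E[W]\le U/\gamma_*\le CV.$$

Conditioning on $W$, we see that the second run has $\mathbb E[\beta\mathcal E]\le C(N_0^{-1/2}+VT^{-1/2})$.

On the event of Lemma 3.6 we have $\tau\le\min\{1,2\varphi(x)/\rho\}+C\delta_N$. By Lemma 3.1(4),

$$f_0(\bar x)\ge f_0(x)-2\tau U\ge f_0(x)-\frac{4W}\rho\varphi(x)-2[U-W]_+-C\delta_NV.$$

Off that event, the inequality between the two ends fails by at most one. Since $\beta/2\ge4W/\rho$, the term in $\varphi(x)$ is covered by (3.4). Taking expectations,

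$$\mathbb E[f_0(\bar x)]\ge\Big(\gamma_*+\frac{\gamma_*\theta}{250}-C_2(\delta_N+T^{-1/2})\Big)V-C\big(\theta^q+\theta B^{-1/2}+\kappa\big)-N^{-2},$$

where $C_2\ge1$ does not depend on $C_1$. Choose $C_1=250C_2/\gamma_*$, and take $N_*$ so large that $C_1(\delta_N+T^{-1/2})\le1/8$.

If $\theta=1/4$, then $\Delta\ge1/(8C_1)$, and the lemma holds because the error is at most one. Otherwise the coefficient of $V$ is at least $\gamma$. Young's inequality and $B\ge N_0^{(q-1)/q}/6$ give

$$\theta B^{-1/2}\le\theta^q+B^{-q/(2q-2)}\le\theta^q+CN_0^{-1/2}.$$

Finally, $1/T\le T^{-q/2}\le C(N_0^{-1/2}+N^{-q/2})$. Substituting the value of $\theta$ completes the proof. □

## B Proof of Lemma 4.2

Fix a feasible $o$. Note that $z\ge0$, $\|z\|\le1$ and $\|z-[\nabla f_0(u)]_+\|\le\|\chi_1\|\le\chi$.

**Step 1: the overlap with $o$.** We claim that

$$f_0(x_{t-1}\wedge o)\ge\theta\Big((1-h)f_0(o)-f_0(u)-\langle w_t,o\rangle-\sqrt\theta-\chi\Big).\tag{B.1}$$

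We may assume $\theta>0$. Write $x=x_{t-1}$, and put $o'=o\wedge(x/\theta)$ and $o''=(u\vee o)-(u\vee o')$. Since $\theta o'\le x\wedge o\le o'$, Lemma 3.1(3) gives $f_0(x\wedge o)\ge\theta f_0(o')$. By Lemma 3.1(2), the antitone gradient, submodularity and nonnegativity,

$$(1-h)f_0(o)\le f_0(u\vee o)\le f_0(u\vee o')+\langle\nabla f_0(u),o''\rangle\le f_0(u)+f_0(o')+\langle\nabla f_0(u),o''\rangle.$$

We have $0\le o''\le[o-u]_+$. Hence $\|o''\|\le1$ and $\langle\nabla f_0(u),o''\rangle\le\langle z,o''\rangle+\chi$.

We also have $o''\le[o-x/\theta]_+\le o$. The coordinates in $S_t$ thus contribute at most $\langle w_t,o\rangle$ to $\langle z,o''\rangle$. For $i\notin S_t$, the bounds $a_{t-1}\le2$ and $\theta\le1/4$ give

$$\frac{x(i)}\theta\ge\frac{u(i)+y_{t-1}(i)}{2\theta}\ge u(i)+\frac{z(i)}{4\sqrt\theta}.$$

Therefore

$$z(i)o''(i)\le z(i)\Big[o(i)-u(i)-\frac{z(i)}{4\sqrt\theta}\Big]_+\le\sqrt\theta\,(o(i)-u(i))^2.$$

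These coordinates contribute at most $\sqrt\theta\|o-u\|^2\le\sqrt\theta$, which proves (B.1).

**Step 2: the total correction.** The sets $S_t$ decrease. With $w_{T+1}=0$, the vectors $z_t'=w_t-w_{t+1}$ are restrictions of $z$ to disjoint sets, so $\sum_t\|z'_t\|^2\le1$. We have $y_t\le u+y_{t-1}+(v_t-u)/T$, and $u+y_{t-1}\le\sqrt\theta z$ on the support of $z_t'$. Thus

$$\frac1T\sum_t\langle w_t,v_t\rangle=\sum_t\langle z'_t,y_t\rangle\le\sum_t\Big(\sqrt\theta\|z'_t\|^2+\frac{\|z'_t\|}T\Big)\le\sqrt\theta+T^{-1/2}.\tag{B.2}$$

**Step 3: the path.** We have $x_t-x_{t-1}=(v_t-x_{t-1})/(Ta_t)$ and $1-\|x_{t-1}\|_\infty\ge(1-h)/a_{t-1}$. Also $a_t^2-2a_t/T=a_{t-1}^2-T^{-2}$. Smoothness, Lemma 3.1(1)–(2) and $f_0\le1$ on $X$ now give

$$a_t^2f_0(x_t)-a_{t-1}^2f_0(x_{t-1})\ge\frac1T\Big((1-h)f_0(o)+f_0(x_{t-1}\wedge o)+a_t\langle G_t,v_t-o\rangle\Big)-\frac3{2T^2}.$$

Sum over $t$, insert (B.1) and (B.2), and drop the term $(1-\theta)f_0(u)\ge0$:

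$$4f_0(x_T)\ge(1+\theta)(1-h)f_0(o)+\frac1T\sum_t\langle g_t,v_t-o\rangle-2\theta^{3/2}-\theta T^{-1/2}-\theta\chi-\frac3{2T}.$$

By Lemma 3.5, the averaged sum is at least $\beta\varphi(\bar v_T)-\beta\mathcal E$. Since $x_T=(u+\bar v_T)/2$ and $u$ is feasible, $\varphi(\bar v_T)\ge2\varphi(x_T)$. Dividing by four and using $\theta T^{-1/2}\le\theta^2+1/T$ gives (3.4). □

## C Proof of Lemma 5.2

Subtracting $f_0(\mathbf 0)$ changes no gradient, and the coefficient of $f_0(o)$ in (3.4) is below one. We may therefore assume $f_0(\mathbf 0)=0$. Fix a feasible $o$ and write

$$V=f_0(o),\qquad\phi_t=f_0(x_t),\qquad\hat z_t=z_t|_{S_t},\qquad H=\frac1T\sum_t\langle\hat z_t,v_t\rangle\ge0.$$

We use the error terms

$$E_1=\theta^2+\theta\chi+\beta\mathcal E+1/T,\qquad E_2=\theta+\chi+\beta\mathcal E+1/T,$$

which satisfy $\theta E_2\le E_1\le E_2$. All points of $X$ have norm at most one, $G_t\ge0$, $\|z_t-G_t\|\le\|\chi_t\|$ and $x_T=\bar v_T$. The weights satisfy $a_t-a_{t-1}=a_t/T$ and $a_0\le1/e\le a_1$. Smoothness gives, for every $j$,

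$$a_j\phi_j\ge\frac1T\sum_{t\le j}a_t\big(\langle G_t,v_t\rangle+\phi_{t-1}\big)-\frac1{2T}.\tag{C.1}$$

We prove one bound that improves with $H$ and one that is good when $H$ is small.

**Step 1: a gain proportional to $H$.** Write $x=x_{t-1}$. For every coordinate,

$$\hat z_t(i)\,[\theta o(i)-x(i)]_+\le25\theta^2o(i)^2.$$

Indeed, the left side vanishes if $i\notin S_t$ or $x(i)\ge1/4$, and otherwise $\hat z_t(i)\le100x(i)$. Hence

$$\langle G_t,o\wedge x\rangle\ge\langle G_t,(\theta o)\wedge x\rangle\ge\langle\hat z_t,(\theta o)\wedge x\rangle-\theta\|\chi_t\|\ge\theta\langle\hat z_t,o\rangle-25\theta^2-\theta\|\chi_t\|.$$

By monotonicity and directional concavity, $V-\phi_{t-1}\le\langle G_t,o-o\wedge x\rangle$. Since $g_t=a_t(G_t-\theta\hat z_t)$, it follows that

$$a_t\big(\langle G_t,v_t\rangle+\phi_{t-1}\big)\ge a_tV+\langle g_t,v_t-o\rangle+\theta a_t\langle\hat z_t,v_t\rangle-25\theta^2-\theta\|\chi_t\|.$$

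Inserting this into (C.1) and applying Lemma 3.5, we obtain

$$a_j\phi_j\ge(a_j-a_0)V-CE_1\qquad(0\le j\le T),\tag{C.2}$$

$$\phi_T\ge\gamma_*V+\beta\varphi(x_T)+\frac\theta eH-CE_1.\tag{C.3}$$

**Step 2: a better ratio when $H$ is small.** Let $\pi_t=\frac1T\sum_{j\le t}v_j|_{[n]\setminus S_j}$ and $\pi=\pi_T$, and put $P=\sum_t\langle z_t,\pi_t-\pi_{t-1}\rangle$. Then $0\le\pi_t\le x_t$. A coordinate of $\pi_t$ grows only while the same coordinate of $x_{t-1}$ is below $1/4$. Since $T\ge4$, the point $2\pi$ lies in the cube.

Directional concavity gives $P+H\ge\phi_T-\chi$, and the antitone gradient gives $\langle\nabla f_0(\mathbf 0),\pi\rangle\ge P-\chi$. Outside $S_t$ we have $\pi_{t-1}\le z_t/100$, so

$$\|\pi\|^2=\sum_t\big(2\langle\pi_{t-1},\pi_t-\pi_{t-1}\rangle+\|\pi_t-\pi_{t-1}\|^2\big)\le\frac P{50}+\frac1T.$$

Smoothness at the origin now yields

$$f_0(2\pi)\ge2\langle\nabla f_0(\mathbf 0),\pi\rangle-2\|\pi\|^2\ge1.96(\phi_T-H)-CE_2.$$

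Since $[2\pi-x_T]_+\le x_T$ and $G_t\ge\nabla f_0(x_T)\ge0$, every $t$ satisfies

$$\langle G_t,x_T\rangle\ge\langle\nabla f_0(x_T),[2\pi-x_T]_+\rangle\ge f_0(2\pi)-\phi_T\ge0.96\phi_T-2H-CE_2.$$

Apply Lemma 3.5 with $j=T$ and the comparator $x_T=\bar v_T$, so that the two violation terms cancel. We have $\|w_t\|\le1+\|\chi_t\|$, $\frac1T\sum_ta_t=1-a_0\ge\gamma_*$ and $\langle G_t,x_T\rangle\ge0$. Hence

$$\frac1T\sum_ta_t\langle G_t,v_t\rangle\ge\frac1T\sum_ta_t\langle G_t,x_T\rangle-CE_2\ge\gamma_*(0.96\phi_T-2H)-CE_2.$$

From (C.2) and $V\le1$ we also get

$$\frac1T\sum_ta_t\phi_{t-1}\ge\big((1-1/T)(1-a_0)-a_0\big)V-CE_1\ge(1-2/e)V-CE_2.$$

Substituting both bounds into (C.1) with $j=T$ gives

$$(1-0.96\gamma_*)\phi_T\ge(1-2/e)V-2\gamma_*H-CE_2.$$

Since $0.393<1-0.96\gamma_*<0.394$ and $1-2/e>0.264$, we conclude that

$$\phi_T\ge\tfrac23V-4H-CE_2.\tag{C.4}$$

**Step 3: combination.** Add (C.3) and (C.4) with weights $1-\theta/12$ and $\theta/12$. The coefficient of $H$ is at least $\theta\big(\frac{47}{48e}-\frac13\big)\ge0$. The coefficient of $V$ is $\gamma_*+\frac\theta{12}\big(\frac23-\gamma_*\big)\ge(1+\theta/250)\gamma_*$. The coefficient of $\varphi(x_T)$ is at least $\beta/2$, and the total error is at most $CE_1$. This is (3.4) with $q=2$. □
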